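\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ECC}{\textsc{ECC}}
\newcommand{\LO}{\textsc{Local ECC}}
\newcommand{\GO}{\textsc{Global ECC}}
\newcommand{\RO}{\textsc{Robust ECC}}
\newcommand{\HS}{\textsc{Hitting Set}}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{coNP/poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\agr}{agr}

\title{A Bicriteria Threshold for Kernelizing Overlapping Edge-Colored
Clustering, Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

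\begin{document}
\maketitle

\begin{abstract}
Locally overlapping edge-colored clustering assigns up to $b$ colors to each
node of a hypergraph so that at most $t$ hyperedges are unsatisfied. Linear
programming approximates the mistakes within a factor $\alpha$ and the budget
within a factor $\beta$ whenever $1/\alpha+1/\beta\le 1$. We show that this
curve is also the exact limit of polynomial-size preprocessing, unless
$\collapse$. For all constants $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$ and
every sufficiently large fixed $b$, a deterministic $(\alpha,\beta)$-approximate
kernel needs $t^{\Omega(b)}$ bits. The same holds for compressions and for
adaptive oracle protocols. The lossless sunflower kernel therefore has the
optimal exponent, up to a factor depending only on $\alpha$ and $\beta$. Under
the same assumption, our construction shows that $d$-\HS{} has no
constant-factor approximate kernel of size $f(d)\,t^{o(d)}$, for any function
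$f$. The proof is a gap-producing OR-composition with constraints of constant
size. In contrast, we give exact polynomial kernels in $t+b$ for the globally
overlapping and robust models.
\end{abstract}

\section{Introduction}

\textsc{Edge-Colored Clustering} (\ECC{}) groups the nodes of a hypergraph
according to the categories of the interactions in which they take
part~\cite{angel,amburg}. Each hyperedge has a color, and it counts as a
\emph{mistake} unless all of its nodes receive that color. Crane, Lavallee,
Sullivan, and Veldt~\cite{crane} relaxed the rule that a node receives a single
color in three ways, each governed by a budget $b$.
\begin{itemize}
\item In \LO{}, every node may hold $b$ colors.
\item In \GO{}, the nodes share $b$ colors in total beyond their first.
\item In \RO{}, $b$ nodes may hold all colors and the others hold one.
\end{itemize}
They proved that the three problems are fixed-parameter tractable in $t+b$,
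where $t$ is the number of mistakes. They also designed bicriteria
$(\alpha,\beta)$-approximations, which lose a factor $\alpha$ on the mistakes
and a factor $\beta$ on the budget. Their paper ends by asking for polynomial
kernels in $t+b$ and for a theory of bicriteria hardness.

This paper treats the two questions together. A user who accepts some extra
mistakes and some extra colors may hope to shrink a large instance before
passing it to an exact solver, even if no exact kernel is small. We determine
for which pairs $(\alpha,\beta)$ this is possible in the local model.
Throughout the introduction, lower bounds assume
$\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, algorithms are deterministic, and
hyperedges may have any size.

\textbf{The threshold.} The LP rounding of Crane et al.\ gives an
$(\alpha,\beta)$-approximation for \LO{} when
\[
  \Delta:=\frac1\alpha+\frac1\beta-1\le 0,
\]
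so no solver is needed in this range. In Section~\ref{sec:lower} we show that
for every $\Delta>0$ and every sufficiently large fixed $b$, an
$(\alpha,\beta)$-approximate kernel cannot have size $O(t^{\gamma b})$. Here
$\gamma=(\Delta/2)^{\kappa}$ for an absolute constant $\kappa$
(Theorem~\ref{thm:main}). An exact kernel has exponent $b+1$, so for fixed
$\alpha$ and $\beta$ the best exponent is either $0$ or $\Theta(b)$. The bound
applies to the total number of bits sent to an all-powerful solver over any
number of rounds. Thus sending $(t+b)^{O(1)}$ bits to such a solver achieves no
pair of constants $(\alpha,\beta)$ that the LP does not already achieve.

\textbf{Hitting set.} For $\beta=1$, our hard instances are instances of
$d$-\HS{} with $d=b+1$. Dell and van Melkebeek~\cite{dvm} proved that the
exponent $d$ is optimal for exact kernels of this problem. To our knowledge, it
has been open since the introduction of lossy kernels~\cite{lprs} whether a
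constant-factor loss can make the exponent independent of $d$.
Corollary~\ref{cor:hs} shows that the exponent remains linear in $d$ for every
constant factor. It remains unbounded even for the factor $d^{\varepsilon_0}$,
where $\varepsilon_0>0$ is an absolute constant.

\textbf{Techniques.} A kernel lower bound packs many formulas into one instance
whose solutions select a formula and satisfy it. An approximate solution may
select several formulas, or may resemble no selection at all. We must catch such
a solution with one constraint of constant size. In Section~\ref{sec:codes} we
construct codes of polynomial length over a very small alphabet for this
purpose. Given short lists of symbols at all positions, constantly many
positions suffice to exclude all but constantly many codewords. These codes
encode the index of the selected formula, and a label cover test deals with the
few indices that survive.

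\textbf{Kernels and protocols.} In Section~\ref{sec:upper} we give exact
polynomial kernels in $t+b$ for \GO{} and \RO{}, which completes the answer to
the kernel question of Crane et al. We also give an oracle protocol for \LO{}
with exponent $(b+1)/\alpha+1$, up to logarithmic factors, for integer $\alpha$
and $\beta=1$. Hence the polynomial dependence on $\alpha$ in our lower bound
cannot be removed for protocols.

\section{Preliminaries}

Let $H=(V,E)$ be a hypergraph whose edges are colored from $[k]$, and let $E(v)$
be the set of edges containing the node $v$. We always assume $t\le|E|$. For
constants $\alpha,\beta\ge1$ we study the following promise problem.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
$(\alpha,\beta)$-\textsc{Gap} \LO{}\\[2pt]
\textbf{Input:} an edge-colored hypergraph $H$ and integers $t$ and $b$.\\
\textbf{Yes:} some coloring with at most $b$ colors per node makes at most $t$
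mistakes.\\
\textbf{No:} every coloring with at most $\beta b$ colors per node makes more
than $\alpha t$ mistakes.}}
\end{center}

Similarly, $\alpha$-\textsc{Gap} $d$-\HS{} asks whether a family of $d$-element
sets has a hitting set of size at most $t$, or none of size at most $\alpha t$.

In an \emph{oracle protocol}~\cite{dvm}, a deterministic polynomial-time player
holds the input and talks to a computationally unbounded oracle that does not
see it. The player must decide the instance. The \emph{cost} is the number of
bits that the player sends. A kernel, or a compression into any other problem,
is a protocol with a single question. An approximate kernel with solution
lifting~\cite{lprs} also yields a protocol for the gap problem. The player runs
it with parameter $\lfloor\alpha t\rfloor$, sends the reduced instance, receives
an optimal solution, lifts it, and compares its value with $\alpha t$. A lower
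bound on cost therefore covers all of these notions.

We use the Complementary Witness Lemma, which extends a theorem of Fortnow and
Santhanam~\cite{fs}.

\begin{lemma}[Dell and van Melkebeek~\cite{dvm}]\label{lem:cwl}
Let $N(s)\ge1$ be polynomially bounded. Suppose that an oracle protocol of cost
$O(N(s)\log N(s))$ decides whether at least one of $N(s)$ given 3-CNF formulas
of length at most $s$ is satisfiable. Then $\collapse$.
\end{lemma}

We also need label cover instances whose graph depends only on the input length.
Feige and Jozeph~\cite[Theorems 1, 3 and 5, and Sections 2.2--2.3]{fj} give an
absolute constant $\zeta_0>0$ and a polynomial-time reduction with the following
properties. It maps a 3-CNF formula $\varphi$ of length at most $s$ to a formula
$\psi$ with exactly three variables per clause. Only the signs of the literals
of $\psi$ depend on $\varphi$, and everything else depends only on $s$. If
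$\varphi$ is satisfiable then so is $\psi$. Otherwise every assignment violates
at least a $\zeta_0$ fraction of the clauses of $\psi$.

\begin{lemma}\label{lem:lc}
For every $\zeta\in(0,\frac12]$ there are an integer $D\le\zeta^{-O(1)}$ and a
finite alphabet $\Gamma$ with the following property. From $s$ alone one can
compute, in time polynomial in $s$, sets $W$ and $J$ and elements $w_{j,r}\in W$
for $j\in J$ and $r\in[D]$. From a 3-CNF formula $\varphi$ of length at most $s$
one can compute, also in polynomial time, nonempty sets
$\mathcal A_j(\varphi)\subseteq\Gamma^D$ for $j\in J$. Say that
$h\colon W\to\Gamma$ \emph{passes view $j$ of $\varphi$} if
$(h(w_{j,r}))_{r\in[D]}\in\mathcal A_j(\varphi)$.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then some $h$ passes every view of
$\varphi$.
\item[(b)] Otherwise, for all lists $L(w)\subseteq\Gamma$ of size at most $\ell$,
\[
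  \Ex_{j\in J}\ \max_{a\in\mathcal A_j(\varphi)}\
  \Pr_{r\in[D]}\bigl[a_r\in L(w_{j,r})\bigr]\le\ell\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi$ is unsatisfiable, the clause--variable game of $\psi$ has value at
most $1-\zeta_0/3$. By Raz's theorem~\cite{raz}, its $\rho$-fold parallel
repetition then has value $2^{-\Omega(\rho)}$, which is at most $\zeta$ for some
$\rho=O(\log(1/\zeta))$. Let $J$ consist of the $\rho$-tuples of clauses and $W$
of the $\rho$-tuples of variables. Put $\Gamma=\{0,1\}^\rho$ and $D=3^\rho$. The
elements $w_{j,r}$ are the $D$ ways to pick one variable from each clause of
$j$. Each choice of a satisfying assignment for each clause of $j$ induces a
member of $\mathcal A_j(\varphi)$. Part (a) is immediate. For $\ell=1$, part (b)
is the bound on the value of the game. In general, cover the lists by $\ell$
assignments and add the $\ell$ bounds.
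\end{proof}

\section{Related work}

Angel et al.~\cite{angel} introduced \ECC{}, Amburg et al.~\cite{amburg}
extended it to hypergraphs, and Kellerhals et al.~\cite{kellerhals} gave a
polynomial kernel for graphs in the number of satisfied edges. Lee, Shin, and
An~\cite{lsa} gave primal--dual algorithms for the three budgeted models. By a
reduction from hypergraph vertex cover, they showed that \LO{} is NP-hard to
approximate within $b-\varepsilon$ for $b\ge2$. That connection and~\cite{dvm}
already explain why \emph{exact} kernels for \LO{} are large. The contribution
here is a bound that survives approximation in both criteria.

Lokshtanov et al.~\cite{lprs} introduced lossy kernels and proved lower bounds
for \textsc{Set Cover} and \HS{} parameterized by the universe size. The sets in
those results have unbounded size. For fixed $d$, Fomin et al.~\cite{fomin} gave
randomized protocols that send $O(t^{1+\varepsilon})$ bits and achieve a ratio
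slightly below $d$, so the exact bound of~\cite{dvm} does not carry over to all
nontrivial ratios. Sheng and Xiao~\cite{sx} recently obtained a randomized exact
kernel with a near-linear number of elements. We count bits rather than
elements.

Several of our tools have a history. Sums of squares identify points in
Behrend's construction~\cite{behrend}, which underlies the packing lemma
of~\cite{dvm}. Our codes play a role similar to that of Ruzsa--Szemer\'edi
graphs with linear-size matchings~\cite{fischer}, which Fomin et al.\ relate to
lossy protocols. Their analysis adapts the Fourier analysis of linearity
tests~\cite{blr,hw}. The use of biased long codes follows~\cite{ds,dgkr}.
Guruswami and Lee~\cite{gl} proved NP-hardness for hypergraphs that have either
a nearly balanced rainbow coloring or no large independent set.
Theorem~\ref{thm:comp} produces a similar gap, but for the OR of far more
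formulas than there are vertices.

\section{Isolating Codes}\label{sec:codes}

A \emph{code} has finite sets $I$ of messages, $Z$ of positions, and $\Sigma$ of
symbols. It specifies a symbol $i[z]\in\Sigma$ for each $i\in I$ and $z\in Z$.
An \emph{$\ell$-list assignment} $L$ gives each position a possibly empty set
$L(z)\subseteq\Sigma$ of size at most $\ell$. For a tuple $T$ of positions,
$\agr_T(i,L)$ is the fraction of entries $z$ of $T$ with $i[z]\in L(z)$. Entries
of tuples are always counted with multiplicity. A random tuple is \emph{smooth}
if a uniformly chosen entry of it is uniformly distributed on $Z$. A maximum
over the empty set is $0$.

\begin{definition}
A code is \emph{$(\ell,\varepsilon,m,n)$-isolating} if for every $\ell$-list
assignment $L$ there are a set $\Lambda\subseteq I$ with $|\Lambda|\le m$ and a
smooth random tuple $T\in Z^n$ such that
\[
  \Ex_T\ \max_{i\notin\Lambda}\ \agr_T(i,L)\le\varepsilon .
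\]
\end{definition}

The distribution of $T$ may depend on $L$, and we never need to compute it. The
maximum is inside the expectation, so one short tuple must exclude all messages
outside $\Lambda$ at once. Discarding messages preserves the property. In this
section $\ell\ge1$ and $0<\varepsilon\le\frac12$.

\subsection{A quadratic code}

We begin with a linearity test for lists. Let $P$ be a prime and let $Z$ be a
coordinate space over $\F_P$.

\begin{lemma}\label{lem:lin}
Let $L(z)\subseteq\F_P$ have size at most $\ell$ for each $z\in Z$. Suppose that
$P\ge\ell^2/\eta$ and that $\Pr_z[\ip zu\in L(z)]\le\eta$ for every $u\in Z$.
Choose $z_1,z_2\in Z$ and $\sigma,\tau\in\F_P^*$ uniformly and independently.
With probability at least $1-2\eta\ell$, there are no $a_1\in L(z_1)$ and
$a_2\in L(z_2)$ with $\sigma a_1+\tau a_2\in L(\sigma z_1+\tau z_2)$.
\end{lemma}

\begin{proof}
Let $G=\{(z,a):a\in L(z)\}$ and let $\omega$ be a primitive $P$-th root of
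unity. For $\xi\in Z\times\F_P$ define
\[
  \widehat G(\xi)=\frac1{|Z|}\sum_{g\in G}\omega^{\ip\xi g},
  \qquad B(\xi)=\Ex_{\sigma\in\F_P^*}\widehat G(\sigma\xi).
\]
Then $\mathbf 1_G(g)=P^{-1}\sum_\xi\widehat G(-\xi)\,\omega^{\ip\xi g}$. The
expected number of pairs $(a_1,a_2)$ as in the statement is therefore
\[
  \frac1{|Z|^2}\sum_{g_1,g_2\in G}\Ex_{\sigma,\tau}
  \mathbf 1_G(\sigma g_1+\tau g_2)
  =\frac1P\sum_\xi\widehat G(-\xi)B(\xi)^2
  =\frac1P\sum_\xi B(\xi)^3 .
\]
The last step uses the invariance of $B$ under nonzero scaling of $\xi$.

The average of $\omega^{\sigma\ip\xi g}$ over $\sigma$ is $1$ if $\ip\xi g=0$
and $-1/(P-1)$ otherwise. So $B$ is real and $B(\xi)\le|G\cap\xi^\perp|/|Z|$. If
the last coordinate of $\xi$ is nonzero, then $\xi^\perp$ is the graph of a
linear function, and $B(\xi)\le\eta$. For every other nonzero $\xi$ we have
$B(\xi)\le\ell/P\le\eta$. Also $0\le B(0)\le\ell$. By Jensen's inequality and
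Parseval's identity, $\sum_\xi B(\xi)^2\le\sum_\xi|\widehat G(\xi)|^2\le P\ell$.
The expected number of pairs is thus at most $\ell^3/P+\eta\ell\le2\eta\ell$.
\end{proof}

\begin{lemma}\label{lem:quad}
There are $m,n\le(\ell/\varepsilon)^{O(1)}$ such that, for every sufficiently
large integer $C$, there is an explicit $(\ell,\varepsilon,m,n)$-isolating code
with $C^C$ messages, at most $2C^3$ symbols, and at most $(2C^3)^{2C}$
positions.
\end{lemma}

\begin{proof}
Set
\[
  S=\lceil6/\varepsilon\rceil,\quad \eta=\frac{\varepsilon}{6S^3\ell},\quad
  m=\lceil\ell/\eta\rceil,\quad Q=\lceil6m^2/\varepsilon\rceil,\quad n=SQ .
\]
Choose a prime $P$ with $C^3<P\le2C^3$. For large $C$ we have
$P>\max\{S,Q,\ell^2/\eta\}$. The messages are the vectors
$v\in\{0,\dots,C-1\}^C$, the positions are $Z=\F_P^{2C}$, and
\[
  v[z]=\ip z{\hat v},\qquad\text{where }
  \hat v=(v_1,\dots,v_C,v_1^2,\dots,v_C^2).
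\]

First, we claim that for every $u\in Z$ there are $f,f'\in Z$ such that at most
one message $v$ satisfies
\begin{equation}\label{eq:sep}
  \ip f{\hat v-u}=\ip{f'}{\hat v-u}=0 .
\end{equation}
If $u=\hat w$ for a message $w$, take $f=f'=(-2w_1,\dots,-2w_C,1,\dots,1)$. Then
$\ip f{\hat v-u}=\sum_e(v_e-w_e)^2$. This integer lies in $[0,P)$, so it
vanishes in $\F_P$ only for $v=w$. If $u$ is not of this form, some pair
$(u_e,u_{C+e})$ differs from $(a,a^2)$ for every $a\in\{0,\dots,C-1\}$. Take the
unit vectors of coordinates $e$ and $C+e$. Then no message satisfies
\eqref{eq:sep}.

Now fix an $\ell$-list assignment $L$ and start with $L'=L$. While some $u$ has
$\Pr_z[\ip zu\in L'(z)]>\eta$, remove $\ip zu$ from $L'(z)$ for every $z$. Each
step removes more than $\eta|Z|$ symbols, so there are at most $m$ steps. Call
the vectors used $u_1,\dots,u_m$, padding arbitrarily if there are fewer. The
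final $L'$ satisfies the hypothesis of Lemma~\ref{lem:lin}, and
\begin{equation}\label{eq:cover}
  L(z)\subseteq L'(z)\cup\{\ip z{u_1},\dots,\ip z{u_m}\}.
\end{equation}
Let $(f_{2j-1},f_{2j})$ be the pair given by the claim for $u_j$. Let $\Lambda$
consist of the at most $m$ messages that satisfy \eqref{eq:sep} for some $u_j$
and its pair.

Choose $x,x'\in Z$ and $\sigma_1,\dots,\sigma_S\in\F_P^*$ uniformly and
independently. The tuple $T$ has the entries
\[
  z_{a,y}=\sigma_a\Bigl(x+ax'+\sum_{e=1}^{2m}y^ef_e\Bigr),
  \qquad a\in[S],\ y\in[Q].
\]
Each entry is uniform, so $T$ is smooth. We bound the agreement with the two
parts of \eqref{eq:cover} separately.

Let $v\notin\Lambda$. For fixed $a$ and $j$, the expression
$\ip{z_{a,y}}{\hat v-u_j}$ is a nonconstant polynomial in $y$ of degree at most
$2m$. It has at most $2m$ roots. Hence, for every outcome of $T$, the symbol
$v[z]$ equals one of the $\ip z{u_j}$ on at most a $2m^2/Q\le\varepsilon/3$
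fraction of the entries.

Next fix $y$ and distinct $a_1,a_2,a_3\in[S]$, and write $z_e=z_{a_e,y}$. With
$\vartheta=(a_3-a_2)/(a_1-a_2)\notin\{0,1\}$ we have
\[
  z_3=\frac{\vartheta\sigma_{a_3}}{\sigma_{a_1}}\,z_1
     +\frac{(1-\vartheta)\sigma_{a_3}}{\sigma_{a_2}}\,z_2 .
\]
The two coefficients are independent and uniform on $\F_P^*$. Given all the
$\sigma_a$, the pair $(z_1,z_2)$ is uniform on $Z^2$. Codewords are linear in
$z$. So by Lemma~\ref{lem:lin}, the probability that \emph{any} message agrees
with $L'$ at all three positions is at most $2\eta\ell$. For each $y$, it follows
that with probability at least $1-2S^3\eta\ell$ every message agrees with $L'$
on at most two of the $S$ entries $z_{a,y}$. Averaging over $y$ gives
\[
  \Ex_T\max_v\agr_T(v,L')\le 2/S+2S^3\eta\ell\le2\varepsilon/3 .
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Concatenation}

Suppose that the symbols of an outer code are the messages of an inner code.
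Their \emph{concatenation} has as positions the pairs $(z,z')$ of an outer and
an inner position. Message $i$ has the symbol $(i[z])[z']$ there.

\begin{lemma}\label{lem:concat}
If the inner code is $(\ell,\varepsilon,m,n)$-isolating and the outer code is
$(m,\varepsilon',m',n')$-isolating, then their concatenation is
$(\ell,\varepsilon+\varepsilon',m',nn')$-isolating.
\end{lemma}

\begin{proof}
Fix $L$. For each outer position $z$, apply the inner property to
$L_z=L(z,\cdot)$ to obtain $\Lambda_z$ and $T_z$. The sets $L^*(z)=\Lambda_z$
form an $m$-list assignment for the outer code. This gives $\Lambda$ and a tuple
$T$, which we draw independently of the $T_z$. The pairs $(z,z')$ with $z\in T$
and $z'\in T_z$ form a smooth tuple. The agreement of a message $i$ on it is at
most
\[
  \agr_T(i,L^*)+\avg_{z\in T}\ \max_{\sigma\notin\Lambda_z}\agr_{T_z}(\sigma,L_z).
\]
The maximum of the first term over $i\notin\Lambda$ has expectation at most
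$\varepsilon'$. The second term does not depend on $i$ and has expectation at
most $\varepsilon$.
\end{proof}

In the next theorem, the exponent of the number of messages grows with $c$,
while the exponent of the number of positions does not.

\begin{theorem}\label{thm:code}
There is an integer $K\le(\ell/\varepsilon)^{O(1)}$ such that, for every integer
$c\ge1$ and every prime $M$ that is sufficiently large in terms of
$\ell,\varepsilon,c$, there is an $(\ell,\varepsilon,K,Kc)$-isolating code with
$M^c$ messages, at most $M^7$ positions, and $O((\log\log M)^3)$ symbols. It can
be constructed in time polynomial in $M^c$.
\end{theorem}

\begin{proof}
We concatenate three codes, each with error $\varepsilon'=\varepsilon/3$. Let
$(m_1,n_1)$ be given by Lemma~\ref{lem:quad} for $(\ell,\varepsilon')$, and let
$(m_2,n_2)$ be given by it for $(m_1,\varepsilon')$. Put
$m_3=\lceil2m_2/\varepsilon'\rceil$ and $n_3=m_3^2c$.

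The outermost code is the Reed--Solomon code that evaluates the polynomials of
degree less than $c$ over $\F_M$ at $n_3$ distinct points. It is
$(m_2,\varepsilon',m_3,n_3)$-isolating, with $T$ listing every position, by the
usual Johnson-type count. Indeed, suppose that $m_3$ messages each have
agreement more than $\varepsilon'$ with an $m_2$-list assignment. Two messages
coincide at fewer than $c$ positions. The total size of the lists then exceeds
$m_3\varepsilon'n_3-\binom{m_3}2c\ge2m_2n_3-n_3/2>m_2n_3$, a contradiction.

The middle code comes from Lemma~\ref{lem:quad} for $(m_1,\varepsilon')$, with
the least $C$ such that $C^C\ge M$ and with surplus messages discarded. Here
$C=o(\log M)$ and $C^C=M^{1+o(1)}$. So this code has $M^{6+o(1)}$ positions and
$O(\log^3M)$ symbols. The innermost code is obtained in the same way for
$(\ell,\varepsilon')$, with the symbols of the middle code as its messages. It
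has $(\log M)^{O(1)}$ positions and $O((\log\log M)^3)$ symbols. Both values of
$C$ tend to infinity with $M$, as the lemma requires.

Apply Lemma~\ref{lem:concat} twice and take $K=m_3^2n_1n_2$.
\end{proof}

\section{Kernelization Lower Bounds}\label{sec:lower}

\subsection{Dense subsets of the cube}

Let $\mu_p$ be the product measure on $\{0,1\}^\Omega$ in which each coordinate
is $1$ with probability $p$. The next lemma turns a dense set into a short list
of coordinates. Its proof combines a coordinate-by-coordinate coupling in the
style of Marton~\cite{marton} with systematic sampling~\cite{madow}.

\begin{lemma}\label{lem:cube}
Let $p,\delta,\theta\in(0,1)$ and $q=\lceil2/\theta\rceil$. Every
$Y\subseteq\{0,1\}^\Omega$ with $\mu_p(Y)\ge\delta$ contains $q$ strings, not
necessarily distinct, such that all but at most $2\theta^{-2}\ln(1/\delta)$
coordinates equal $1$ in at least $(p-\theta)q$ of the strings.
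\end{lemma}

\begin{proof}
Order $\Omega$, and let $\nu$ be $\mu_p$ conditioned on $Y$. For $y\sim\nu$, let
$\pi_a(y)$ be the probability that $y_a=1$ given the earlier coordinates of $y$.
The relative entropy of $\nu$ with respect to $\mu_p$ is at most
$\ln(1/\delta)$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
  \sum_{a\in\Omega}\Ex_{y\sim\nu}(\pi_a(y)-p)^2\le\tfrac12\ln(1/\delta).
\end{equation}
Generate $y^1,\dots,y^q$ together, one coordinate at a time. At coordinate $a$,
place consecutive half-open intervals of lengths $\pi_a(y^1),\dots,\pi_a(y^q)$ on
the real line. Choose a fresh uniform $x\in[0,1)$, and set $y^e_a=1$ exactly
when the $e$-th interval meets $x+\mathbb Z$. Each $y^e$ has law $\nu$, so it
lies in $Y$. Moreover, $\sum_ey^e_a\ge\sum_e\pi_a(y^e)-1$.

If coordinate $a$ receives fewer than $(p-\theta)q$ ones, then
$\avg_e\pi_a(y^e)<p-\theta/2$, and hence $\avg_e(\pi_a(y^e)-p)^2>\theta^2/4$. By
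Markov's inequality and \eqref{eq:pinsker}, the expected number of such
coordinates is at most $2\theta^{-2}\ln(1/\delta)$.
\end{proof}

\subsection{A gap composition}

\begin{theorem}\label{thm:comp}
Fix rationals $0<\delta<p<1$ with $\delta\le\frac12$. There are an integer $A$
with $1/\delta\le A\le\delta^{-O(1)}$ and a polynomially bounded function
$M=M(s)\ge s$ such that the following holds for all fixed integers $c\ge1$ and
$d\ge Ac$, and all sufficiently large $s$. Given $N=M^c$ 3-CNF formulas of length
at most $s$, one can compute in polynomial time a set $U$ with $|U|\le M^9$, a
rational probability measure $\mu$ on $U$, and a family
$\mathcal F\subseteq U^d$ with these properties.
\begin{enumerate}
\item[(a)] If some formula is satisfiable, then some $X\subseteq U$ with
$\mu(X)=p$ contains at least $(p-\delta)d$ entries of every tuple in
$\mathcal F$.
\item[(b)] If no formula is satisfiable, then every $Y\subseteq U$ with
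$\mu(Y)\ge2\delta$ contains all entries of some tuple in $\mathcal F$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Set
\[
  \theta=\delta/3,\quad q=\lceil2/\theta\rceil,\quad
  \ell=\lceil2\theta^{-2}\ln(1/\delta)\rceil,\quad \varepsilon=\delta^2/10 .
\]
Apply Lemma~\ref{lem:lc} with $\zeta=\varepsilon/\ell$ to obtain $D,\Gamma,W,J$.
Then let $K$ be given by Theorem~\ref{thm:code} for list size $\ell D$ and error
$\varepsilon$. Finally, put
\[
  R=\lceil K/\varepsilon^2\rceil,\qquad A=\lceil qRKD/\theta\rceil .
\]
The integers $q,\ell,D,K,R,A$ are at most $\delta^{-O(1)}$ with an absolute
exponent, and none depends on $c$. Let $M$ be the least prime that is at least
$s+|W|$. Take the $(\ell D,\varepsilon,K,Kc)$-isolating code of
Theorem~\ref{thm:code}, with positions $Z$ and symbols $\Sigma$. Identify its
messages with the indices of the formulas $\varphi_1,\dots,\varphi_N$.

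\emph{Construction.} Call a pair $(z,w)\in Z\times W$ a \emph{site}. Let
\[
  U=Z\times W\times\{0,1\}^{\Sigma\times\Gamma}.
\]
Under $\mu$ the three components are independent. The first is uniform, the
second is $w_{j,r}$ for uniform $j$ and $r$, and the third has law $\mu_p$.
Since $2^{|\Sigma||\Gamma|}=M^{o(1)}$, we have $|U|\le M^9$ for large $s$. For
$i\in[N]$ and $h\colon W\to\Gamma$, define
\[
  X_{i,h}=\{(z,w,y)\in U:\ y_{(i[z],\,h(w))}=1\}.
\]
Each such set has measure $p$.

A tuple in $U^d$ belongs to $\mathcal F$ if there are views $j_1,\dots,j_R\in J$
that \emph{certify} it in the following sense:
\begin{quote}
for every $i\in[N]$ and every $h$ that passes views $j_1,\dots,j_R$ of
$\varphi_i$, the set $X_{i,h}$ contains at least $(p-\delta)d$ entries of the
tuple.
\end{quote}
This condition involves at most $d+RD$ values of $h$. We can therefore compute
$\mathcal F$ by checking at most $|U|^d|J|^RN|\Gamma|^{d+RD}$ cases, which takes
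polynomial time.

\emph{Proof of (a).} If $\varphi_i$ is satisfiable, choose an $h$ that passes
all of its views and take $X=X_{i,h}$.

\emph{Proof of (b).} Suppose that no formula is satisfiable and that
$\mu(Y)\ge2\delta$. Call a site $(z,w)$ \emph{dense} if its fiber
$\{y:(z,w,y)\in Y\}$ has $\mu_p$-measure at least $\delta$. The dense sites have
total measure at least $\delta$. At each dense site, apply Lemma~\ref{lem:cube}
to the fiber. This fixes $q$ elements of $Y$, which we call the
\emph{representatives} of the site, and a list
$L(z,w)\subseteq\Sigma\times\Gamma$ of at most $\ell$ exceptional coordinates.
At all other sites put $L(z,w)=\emptyset$. Write $L^\Sigma(z,w)$ and
$L^\Gamma(z,w)$ for the two projections of the list.

A site is \emph{exceptional for $(i,h)$} if $(i[z],h(w))\in L(z,w)$. If a dense
site is not exceptional for $(i,h)$, then $X_{i,h}$ contains at least
$(p-\theta)q$ of its representatives. We will find a small collection of dense
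sites of which few are exceptional, for all relevant pairs $(i,h)$ at once.

For each view $j$, the sets $L_j(z)=\bigcup_{r\in[D]}L^\Sigma(z,w_{j,r})$ form
an $\ell D$-list assignment. The isolating property gives a set
$\Lambda_j\subseteq[N]$ with $|\Lambda_j|\le K$ and a smooth random tuple
$T_j\in Z^{Kc}$. To draw a \emph{block}, choose $j$ uniformly, draw $T_j$, and
take the $KcD$ sites $(z,w_{j,r})$ with $z\in T_j$ and $r\in[D]$. Let $g$ be the
fraction of these sites that are dense, and define
\begin{align*}
  e&=\max_{i\notin\Lambda_j}\agr_{T_j}(i,L_j),\\
  \xi_i&=\mathbf 1[i\in\Lambda_j]\cdot\avg_{z\in T_j}\
  \max_{a\in\mathcal A_j(\varphi_i)}\
  \Pr_{r\in[D]}\bigl[a_r\in L^\Gamma(z,w_{j,r})\bigr]\qquad(i\in[N]).
\end{align*}
If $h$ passes view $j$ of $\varphi_i$, then the fraction of sites in the block
that are exceptional for $(i,h)$ is at most $e+\xi_i$. Indeed, it is at most $e$
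when $i\notin\Lambda_j$ and at most $\xi_i$ when $i\in\Lambda_j$.

Because $T_j$ is smooth for every $j$, a random entry $z$ of $T_j$ is uniform
and independent of $j$. It follows that $\Ex g\ge\delta$. It also follows, by
dropping the indicator and applying Lemma~\ref{lem:lc}(b) to the lists
$L^\Gamma(z,\cdot)$ for each fixed $z$, that
$\Ex\xi_i\le\ell\zeta=\varepsilon$ for every $i$. The isolating property gives
$\Ex e\le\varepsilon$. Finally, $\sum_i\xi_i^2\le|\Lambda_j|\le K$ always holds.

Draw $R$ independent blocks, and use a bar for averages over them. Then
\[
  \Ex\max_i\bar\xi_i
  \le\varepsilon+\Bigl(\sum_i\operatorname{Var}\bar\xi_i\Bigr)^{1/2}
  \le\varepsilon+\Bigl(\frac1R\Ex\sum_i\xi_i^2\Bigr)^{1/2}
  \le\varepsilon+\sqrt{K/R}\le2\varepsilon .
\]
This bound does not depend on $N$. Since $3\varepsilon<\theta\delta$, some
outcome satisfies
\begin{equation}\label{eq:outcome}
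  \bar e+\max_i\bar\xi_i<\theta\bar g .
\end{equation}
Fix this outcome, and let $j_1,\dots,j_R$ be its views. List the representatives
of all dense sites in the $R$ blocks, with multiplicity. The resulting tuple
lies in $Y$. It is nonempty because \eqref{eq:outcome} forces $\bar g>0$, and
its length is at most $qRKcD\le\theta d$. Repeat it cyclically to length exactly
$d$. Complete copies then make up at least a $1-\theta$ fraction of the entries.

Let $h$ pass views $j_1,\dots,j_R$ of some $\varphi_i$. By \eqref{eq:outcome},
less than a $\theta$ fraction of the listed dense sites are exceptional for
$(i,h)$. So the fraction of the $d$ entries that lie in $X_{i,h}$ is at least
\[
  (1-\theta)^2(p-\theta)\ge p-3\theta=p-\delta .
\]
The views certify the tuple, and hence it belongs to $\mathcal F$.
\end{proof}

\subsection{The threshold for Local ECC}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Fix
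$\alpha,\beta\ge1$ and let $\Delta=1/\alpha+1/\beta-1$.
\begin{enumerate}
\item[(i)] If $\Delta\le0$, then $(\alpha,\beta)$-\textsc{Gap} \LO{} is solvable
in polynomial time.
\item[(ii)] If $\Delta>0$, let $\gamma=(\Delta/2)^\kappa$ and fix any integer
$b\ge1/\gamma$. Unless $\collapse$, $(\alpha,\beta)$-\textsc{Gap} \LO{} with
budget $b$ has no oracle protocol of cost $O(|E|^{\gamma b})$, and hence none of
cost $O(t^{\gamma b})$. This holds even with maximum degree
$\lfloor\beta b\rfloor+1$ and $O(\beta b/\Delta)$ colors.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the rounding argument of Crane et al.~\cite{crane}, which we recall.
Their LP minimizes $\sum_ex_e$ over variables in $[0,1]$. It requires
$\sum_a(1-x_v^a)\le b$ for each node $v$, and $x_v^a\le x_e$ whenever $v\in e$
and $e$ has color $a$. If its value exceeds $t$, the input is not a
yes-instance. Otherwise give $v$ every color $a$ with $1-x_v^a>1/\beta$. Each
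node gets at most $\beta b$ colors, and each mistake has
$x_e\ge1-1/\beta\ge1/\alpha$. So the input is not a no-instance.

For part (ii), let $\delta=1/\lceil12/\Delta\rceil$ and choose a rational $p$
with
\[
  1-\frac1\beta+4\delta\le p\le\frac1\alpha-4\delta .
\]
This interval has length $\Delta-8\delta>0$. Let $A$ and $M$ be given by
Theorem~\ref{thm:comp}. Since $\delta\ge\Delta/13$, a large enough absolute
$\kappa$ ensures $\gamma\le1/(18A)$. Then $b\ge A\ge1/\delta$. Set
\[
  d=\lfloor\beta b\rfloor+1,\qquad c=\lfloor d/A\rfloor\ge\frac b{2A},\qquad
  k=d/\delta .
\]
Given $N=M^c$ formulas, compute $(U,\mu,\mathcal F)$ by Theorem~\ref{thm:comp}.

We construct $H$ as follows. Let $n_0=|U|/\delta$. For each $u\in U$ and each of
the $k$ colors, create $\lceil\mu(u)n_0\rceil$ hyperedges of that color, called
\emph{copies} of $u$. For each $(u_1,\dots,u_d)\in\mathcal F$ and each choice of
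copies $e_1,\dots,e_d$ of its entries with pairwise distinct colors, create a
node that lies in exactly these $d$ hyperedges. Give each hyperedge one private
node as well, so that hyperedges are nonempty and distinct. Put
$t=\lfloor(p+\delta)kn_0\rfloor$. The construction takes polynomial time, and
$t\le|E|=O(M^9)$.

First, suppose that some formula is satisfiable, and let $X$ be as in
Theorem~\ref{thm:comp}(a). Give up all copies of elements of $X$. Their number
is at most $k(pn_0+|U|)=(p+\delta)kn_0$, and hence at most $t$. The number of
remaining hyperedges at a non-private node is at most
\[
  (1-p+\delta)d\le(1/\beta-3\delta)(\beta b+1)\le b-3\delta b+1\le b .
\]
So all remaining hyperedges can be satisfied, and $(H,t,b)$ is a yes-instance.

Now suppose that no formula is satisfiable. Consider any coloring with at most
$\beta b<d$ colors per node. Let $Y$ be the set of $u\in U$ that have satisfied
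copies in at least $d$ different colors. If a tuple of $\mathcal F$ had all its
entries in $Y$, we could greedily choose satisfied copies of them with distinct
colors. The node created for this choice would hold $d$ colors, which is
impossible. Theorem~\ref{thm:comp}(b) thus gives $\mu(Y)<2\delta$. For each
$u\notin Y$, there are more than $k-d=(1-\delta)k$ colors in which every copy of
$u$ is a mistake. The number of mistakes therefore exceeds
\[
  (1-\delta)(1-2\delta)kn_0\ge(1-3\delta)kn_0\ge\alpha(p+\delta)kn_0\ge\alpha t .
\]
So $(H,t,b)$ is a no-instance.

A protocol of cost $O(|E|^{\gamma b})$ would now decide whether one of the $N$
formulas is satisfiable at cost $O(M^{9\gamma b})$. Since
$9\gamma b\le b/(2A)\le c$, this is $O(N)$. Lemma~\ref{lem:cwl} completes the
proof.
\end{proof}

Because $b$ is a constant in part (ii), the theorem excludes size
$f(b)\,t^{o(b)}$ for every function $f$. In particular, it excludes size
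polynomial in $t+b$. For example, a $(2,2)$-approximation takes polynomial time,
whereas neither $(1.99,2)$ nor $(2,1.99)$ admits a polynomial kernel unless
$\collapse$.

\begin{corollary}\label{cor:hs}
Fix $\alpha\ge1$ and an integer $d\ge(2\alpha)^\kappa+1$. Unless $\collapse$,
$\alpha$-\textsc{Gap} $d$-\HS{} on $n$ elements has no oracle protocol of cost
$O\bigl(n^{(d-1)/(2\alpha)^\kappa}\bigr)$. Under the same assumption, $d$-\HS{}
parameterized by the solution size $t$ has no $\alpha$-approximate kernel of
size $O\bigl(t^{(d-1)/(2\alpha)^\kappa}\bigr)$.
\end{corollary}

\begin{proof}
Take $\beta=1$ and $b=d-1$ in the construction above, so that
$\gamma=(2\alpha)^{-\kappa}$. Every non-private node $v$ lies in exactly $b+1$
hyperedges, and they have distinct colors. The hyperedges outside a set
$X\subseteq E$ can therefore be satisfied together if and only if $X$ meets each
of these sets $E(v)$. This is an instance of $d$-\HS{} with universe $E$.
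\end{proof}

With $\alpha=d^{1/(2\kappa)}$ the exponent is still $\Omega(\sqrt d)$. Under the
same assumption, even this growing ratio does not allow kernels of size
$f(d)\,t^{O(1)}$.

\section{Kernels and Protocols}\label{sec:upper}

We use the standard \emph{sunflower reduction}. For fixed $d$, it shrinks a
family of $d$-sets in polynomial time to a subfamily of at most $d!(t+1)^d$ sets
that has the same hitting sets of size at most $t$. Indeed, a larger family
contains a sunflower with $t+2$ petals~\cite{er}, and one of its members can be
dropped.

\subsection{Local overlap}

Following~\cite{crane}, call $b+1$ hyperedges of distinct colors with a common
node a \emph{conflict}. The hyperedges outside $X$ can be satisfied together
exactly when $X$ meets every conflict. For fixed $b$ and $t\ge2$, apply the
sunflower reduction to the conflicts, discard the hyperedges in no retained
conflict, and use one node for each retained conflict. This is an exact kernel
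of $O(t^{b+1}\log t)$ bits. So the exponent in Theorem~\ref{thm:main}(ii) is
optimal up to a factor depending only on $\Delta$.

With interaction, a larger $\alpha$ does reduce the exponent. The following
protocol uses the halving argument from learning theory~\cite{littlestone} and
is similar in spirit to the adaptive sampling of~\cite{fomin}.

\begin{theorem}\label{thm:protocol}
For fixed integers $\alpha,b\ge1$, $(\alpha,1)$-\textsc{Gap} \LO{} with $t\ge2$
has an oracle protocol of cost $O(t^{(b+1)/\alpha+1}\log^2t)$.
\end{theorem}

\begin{proof}
After the sunflower reduction there are $m=O(t^{b+1})$ conflicts on
$n=O(t^{b+1})$ hyperedges, and we may assume $m\ge1$. The player sends $n$ and
$t$. The oracle maintains the collection $\mathcal X$ of subsets of $[n]$ of
size at most $t$ that meet all conflicts received so far. If $\mathcal X$ is
empty, the player answers no. Otherwise the oracle reports, for every
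$(b+1)$-subset of $[n]$, the fraction of $\mathcal X$ that misses it.

If some retained conflict is missed by at least an $m^{-1/\alpha}$ fraction, the
player sends that conflict. If none is, the union of $\alpha$ independent random
members of $\mathcal X$ misses some retained conflict with probability less than
$1$. The retained conflicts then have a hitting set of size at most $\alpha t$,
and the player answers yes.

For this answer to be valid for the original instance, we run the initial
sunflower reduction with $\alpha t$ in place of $t$, which changes only constant
factors. Each message costs $O(\log t)$ bits and removes at least an
$m^{-1/\alpha}$ fraction of $\mathcal X$. Hence there are
$O(m^{1/\alpha}t\log t)$ messages.
\end{proof}

For $\beta=1$, integer $\alpha\ge2$, and $b$ large in terms of $\alpha$, the best
exponent of a protocol is thus $b/\alpha^{\Theta(1)}$, unless $\collapse$.

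\subsection{Global overlap and robustness}

\begin{theorem}\label{thm:kernel}
\GO{} and \RO{} have exact kernels with $O((t+b+1)^5)$ node--edge incidences,
regardless of the rank and the number of colors.
\end{theorem}

\begin{proof}
For $X\subseteq E$, let $\chi_v(X)$ be the number of colors in $E(v)\setminus X$.
The \emph{charge} of $v$ is $\max\{\chi_v(X)-1,0\}$ in \GO{} and
$\mathbf 1[\chi_v(X)\ge2]$ in \RO{}. Both problems ask for a set $X$ with
$|X|\le t$ and total charge at most $b$. We apply two reductions, each of which
preserves the feasibility of every set $X$ with $|X|\le t$.

First, run $b+1$ rounds of marking. In each round, collect all pairs of
differently colored hyperedges that share a node unmarked at the start of the
round. Apply the sunflower reduction with $d=2$, and mark one such shared node
for each retained pair. After the last round, delete all unmarked nodes. Suppose
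that a deleted node has positive charge under $X$. In every round $X$ then misses
a collected pair, and so it misses a retained pair. Thus each round marks a new
node of positive charge, and $X$ is infeasible both before and after the
deletion. At most $2(b+1)(t+1)^2$ nodes remain.

Second, at each remaining node $v$, keep only $t+b+2$ incident colors if there
are more. For each kept color, keep only $t+1$ incident hyperedges if there are
more. Remove $v$ from all other hyperedges. A color with $t+1$ kept hyperedges
survives $X$ in both instances, so $\chi_v(X)$ is unchanged unless colors were
dropped at $v$. In that case $\chi_v(X)\ge b+2$ in both instances. The charge of
$v$ then exceeds $b$ in both for \GO{}, and equals $1$ in both for \RO{}.

Every node now has degree at most $(t+1)(t+b+2)$. Discard empty hyperedges and
unused colors. Give each remaining hyperedge a private node, which has charge
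$0$, to keep the hyperedges distinct.
\end{proof}

\section{Conclusion}

The three budgeted models of edge-colored clustering behave differently under
preprocessing. The global and robust models have exact polynomial kernels in
$t+b$. Unless $\collapse$, the local model has none, and constant bicriteria
losses help only when they are large enough for the LP to solve the problem
outright. Several questions remain. Our lower bound needs a large budget, so it
says nothing about lossy kernels for standard \ECC{} or \textsc{Vertex Cover}.
We have not optimized $\kappa$, and it would be interesting to know whether the
exponent $b/\alpha$ of Theorem~\ref{thm:protocol} is optimal up to an absolute
constant. Finally, we do not know whether a kernel, which asks only one
question, can match that protocol.

\end{document}
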